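# A sharp minimax theorem for η-quasiconvex functions of order k

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a compact Hausdorff space. Let $Y$ be a convex set in a Hausdorff topological vector space or, more generally, an η-connected space with a property of Krein–Milman type. Let $f(x,y)$ be upper semicontinuous in $x$ and lower semicontinuous in $y$. Suppose that each sublevel set of $f(x,\cdot)$ is a union of at most $k$ η-convex sets. Suppose also that $X$, and each finite intersection of superlevel sets in $X$ at a common level, has at most $l$ components and no rational Čech cohomology in degrees $1,\dots,k-1$. We prove that
$$\inf_{y_1,\dots,y_{kl}\in Y}\ \sup_{x\in X}\ \min_{i} f(x,y_i)=\sup_{x\in X}\inf_{y\in Y}f(x,y).$$
The number $kl$ involves no dimension and is best possible for all $k$ and $l$. If the cohomology is left unrestricted in any one of these degrees, no bound in terms of $k$ and $l$ exists. Sion's minimax theorem and the existence of Gaussian quadrature formulas both follow from the case $l=1$.

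## 1 Introduction

For a real-valued function $f$ on $X\times Y$, put
$$v_n=\inf_{y_1,\dots,y_n\in Y}\ \sup_{x\in X}\ \min_{1\le i\le n}f(x,y_i),\qquad v_*=\sup_{x\in X}\inf_{y\in Y}f(x,y).$$
Then $v_1\ge v_2\ge\dots\ge v_*$. The minimizing player can secure $v_n$ by preparing $n$ strategies and choosing among them after seeing $x$. A minimax theorem asserts that $v_1=v_*$.

Sion [16] proved this equality for quasiconcave–quasiconvex functions. Terkelsen [17], Geraghty and Lin [8], König [14] and others replaced convexity by connectedness. The paper [1], which is our starting point, uses two conditions besides compactness and semicontinuity. Any two points of a sublevel set in $Y$ are joined inside that set by a prescribed arc η, and every nonempty finite intersection of superlevel sets in $X$ is connected.

Such theorems give no information once $f(x,\cdot)$ has two wells, or once an intersection in $X$ has two components. We relax both conditions at the same time. On $Y$ we ask only that, among any $k+1$ points of a sublevel set, some two are joined inside it. This is a condition on each function $f(x,\cdot)$ separately, so intersections of sublevel sets may have arbitrarily many components. On $X$ we allow $l$ components, with no cohomology in degrees $1,\dots,k-1$.

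Our main result, Theorem 2.5, is that then
$$v_{kl}=v_*.$$
It assumes that $X$ is compact Hausdorff, that $f$ is semicontinuous in each variable as above, and that η has a property (M) enjoyed by the segments of every convex set. Section 4 shows that $kl$ is optimal, that each of the $k-1$ cohomological conditions is needed, and that (M) cannot be omitted. Theorem 2.6 gives a weaker bound, also free of dimension, when only the total Betti numbers of the intersections are bounded.

The closest earlier results that we know depend on a dimension.

- For $X\subset\mathbb R^d$ and $f$ concave in $x$, Bohnenblust, Karlin and Shapley [4] deduced from Helly's theorem that $d+1$ strategies suffice.
- The Helly-type theorems of Amenta [3], Kalai and Meshulam [11], and Colin de Verdière, Ginot and Goaoc [6] give the number $l(d+1)$ for suitable families in $\mathbb R^d$ whose intersections have at most $l$ acyclic components. Bounds in terms of $d$ and Betti numbers are given in [9].
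- For $Y$ an interval and $f$ linear in $x$, bounds on the number of points belong to the theory of Chebyshev systems [12].

In Theorem 2.5 the factor $d+1$ is replaced by the number $k$ of wells in the other variable, and both spaces may have infinite dimension.

The proof has two steps. Lemma 2.1 extracts a finite configuration from the extreme points of a decreasing sequence of minimal convex transversals. It is related in spirit to the greedy piercing of intervals and to Hoffman's work on binding constraints [10]. Lemma 2.2(a) bounds the size of this configuration. It is an analogue of the theorems in [6, 11], with the order of a covering in place of the dimension. We prove it by showing that the number of components is a polynomial of degree at most $k$, and then using the degree argument of Alon and Füredi [2].

## 2 Minimax theorems under η-quasiconvexity of order k

Let $Y$ be a nonempty topological space. We call $Y$ *η-connected* if it is equipped with a map $\eta:Y\times Y\times[0,1]\to Y$ such that each $t\mapsto\eta(y,y',t)$ is a continuous path from $y$ to $y'$. No continuity in $(y,y')$ is required, so the paths may be chosen pair by pair, as in the pointwise notion of [1]. A set $Z\subset Y$ is *η-convex* if $\eta(Z\times Z\times[0,1])\subset Z$.

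Let $k\ge1$. A function $\varphi:Y\to\mathbb R$ is *η-quasiconvex of order $k$* if for any $y_0,\dots,y_k\in Y$ there are $i\ne j$ such that
$$\varphi(\eta(y_i,y_j,t))\le\max\{\varphi(y_0),\dots,\varphi(y_k)\}\qquad\text{for all }t\in[0,1].$$
By the pigeonhole principle, this holds whenever each set $\{\varphi\le\lambda\}$ is a union of at most $k$ η-convex sets. In particular, it holds for the minimum of $k$ functions with η-convex sublevel sets. When η consists of line segments we say *quasiconvex of order $k$*. The corresponding property of sets is due to Valentine [18] and to Kay and Guay [13].

A compact Hausdorff η-convex set $Z_0\subset Y$ is a *Milman set* if every nonempty closed η-convex set $Z\subset Z_0$ contains a point $z$ with the following property:

> each closed subset of $Z$ that misses $z$ lies in a closed η-convex proper subset of $Z$.

We call such a point *indispensable* for $Z$. We say that $Y$ has *property* (M) if each finite subset of $Y$ lies in a Milman set.

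Every convex set in a Hausdorff topological vector space has property (M) with respect to its segments. Indeed, take $Z_0$ to be a polytope and $z$ an extreme point of $Z$. If $E\subset Z$ is closed and misses $z$, then $\operatorname{conv}E$ is compact and also misses $z$. A finite tree with its arcs has property (M) as well, since an endpoint of a subtree is indispensable for it.

For $f:X\times Y\to\mathbb R$ and $\lambda\in\mathbb R$, write
$$U_\lambda(y)=\{x\in X;\ f(x,y)\ge\lambda\},\qquad L_\lambda(x)=\{y\in Y;\ f(x,y)\le\lambda\}.$$
Let $[m]=\{1,\dots,m\}$.

We denote by $H^q$ the Čech cohomology with compact supports and rational coefficients of a locally compact Hausdorff space. For compact spaces it is ordinary Čech cohomology. Put $h(D)=\sum_{q\ge0}\dim H^q(D)$. We use three standard facts [5, Chapter II].

**(C1)** If $C$ is closed in $D$, there is an exact sequence
$$\cdots\to H^q(D\setminus C)\to H^q(D)\to H^q(C)\to H^{q+1}(D\setminus C)\to\cdots,$$
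and it is natural under restriction to closed subspaces of $D$.

**(C2)** The cohomology of the intersection of a downward directed family of compact sets in a Hausdorff space is the direct limit of their cohomologies.

**(C3)** For a compact Hausdorff space, $\dim H^0$ equals the number of components whenever either is finite.

Two auxiliary lemmas prepare the alternative in Lemma 2.3. The first uses no topology on $X$.

**Lemma 2.1.** *Let $X$ be a nonempty set and let $Z_0$ be a Milman set in an η-connected space $Y$. Let $f(x,\cdot)$ be lower semicontinuous and η-quasiconvex of order $k$ for each $x\in X$. Let $\mu\in\mathbb R$ and $m\ge2$. Suppose that $Z_0$ meets $L_\mu(x)$ for every $x\in X$, but that no subset of $Z_0$ with fewer than $m$ points does so.*

*Then there are $\beta>\mu$ and sets $P_0,P_1,\dots,P_m\subset Z_0$ such that*
$$A=\bigcap_{y\in P_0}U_\beta(y),\qquad T(x)=\{i\in[m];\ f(x,y)<\beta\text{ for some }y\in P_i\}$$
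*have the following properties:*

(α) *for each $i\in[m]$ there is $x_i\in A$ with $T(x_i)=\{i\}$;*

(β) *$T(x)\ne\emptyset$ for all $x\in A$;*

(γ) *$|T(x)|\le k$ for all $x\in A$.*

**Proof.** We first construct sets $X=X_1\supset\dots\supset X_m$, closed η-convex sets $Z_0\supset Z_1\supset\dots\supset Z_m$, and points $z_i\in Z_i$.

Suppose that $X_i\neq\emptyset$ and that $Z_{i-1}$ meets $L_\mu(x)$ for every $x\in X_i$. Consider the closed η-convex subsets of $Z_{i-1}$ that meet all these sets. By compactness, the intersection of a chain of such subsets is again one. By Zorn's lemma there is a minimal one, $Z_i$, and it is nonempty. Choose an indispensable point $z_i$ of $Z_i$, and put
$$X_{i+1}=\{x\in X_i;\ f(x,z_i)>\mu\}.$$
If $i<m$, then $\{z_1,\dots,z_i\}$ misses some $L_\mu(x)$. Hence $X_{i+1}\neq\emptyset$, and the construction continues.

Next we choose points $x_i\in X_i$, in the reverse order. Let $x_m\in X_m$ be arbitrary. Suppose that $x_j\in X_j$ has been chosen for all $j>i$. The set
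$$E=Z_i\cap\bigcup_{j>i}L_\mu(x_j)$$
is closed in $Z_i$. It misses $z_i$, because each of these $x_j$ lies in $X_{i+1}$. So $E$ lies in a closed η-convex proper subset of $Z_i$. By the minimality of $Z_i$, this subset misses $L_\mu(x_i)$ for some $x_i\in X_i$.

Thus, for $i<j$, the lower semicontinuous function $\max\{f(x_i,\cdot),f(x_j,\cdot)\}$ exceeds $\mu$ everywhere on the compact set $Z_i$. Also $f(x_j,z_i)>\mu$. We can therefore fix $\beta>\mu$ such that
$$Z_i\cap L_\beta(x_i)\cap L_\beta(x_j)=\emptyset\quad\text{and}\quad f(x_j,z_i)>\beta\qquad(i<j).\tag{1}$$
Since the sets $Z_i$ decrease, it follows that
$$Z_i\cap L_\beta(x_i)\cap L_\beta(x_j)=\emptyset\qquad\text{for all }j\ne i.\tag{2}$$

For $i\in[m]$ define
$$S_i=\{y\in Z_0;\ f(x_i,y)<\beta\},\qquad P_i=S_i\cap Z_i,$$
and let $P_0=Z_0\setminus(S_1\cup\dots\cup S_m)$. Then $x\in A$ if and only if
$$\{y\in Z_0;\ f(x,y)<\beta\}\subset S_1\cup\dots\cup S_m.\tag{3}$$

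(α) The point $x_j$ satisfies (3). We have $j\in T(x_j)$, because $Z_j$ meets $L_\mu(x_j)$. By (2), no other index belongs to $T(x_j)$.

(β) Let $x\in A$, and let $i\le m$ be the largest index with $x\in X_i$. If $i=m$, take any $y\in Z_m\cap L_\mu(x)$. If $i<m$, take $y=z_i$. In both cases $y\in Z_i$ and $f(x,y)\le\mu$, and by (1) we have $y\notin S_j$ for all $j>i$. By (3), $y\in S_r$ for some $r\le i$. Since $Z_i\subset Z_r$, we get $y\in P_r$. Hence $r\in T(x)$.

(γ) Let $x\in A$, and suppose that $T(x)$ contains $k+1$ indices. For each of them choose $p_i\in P_i$ with $f(x,p_i)<\beta$. Since $f(x,\cdot)$ is η-quasiconvex of order $k$, two of these points, say $p_i$ and $p_j$ with $i<j$, are the ends of an η-path on whose image $\Gamma$ we have $f(x,\cdot)<\beta$.

Both ends lie in $Z_i$, so $\Gamma\subset Z_i$. By (3), $\Gamma$ is covered by the two closed sets
$$L_\beta(x_i)\qquad\text{and}\qquad\bigcup_{r\ne i}L_\beta(x_r).$$
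They have no common point in $\Gamma$, by (2). The first contains $p_i$ and the second contains $p_j$. This contradicts the connectedness of $\Gamma$. □

**Lemma 2.2.** *Let $A$ be a compact Hausdorff space. Let $T$ assign to each $x\in A$ a subset of $[m]$, in such a way that* (α), (β) *and* (γ) *of Lemma 2.1 hold. Suppose that*
$$B_I=\{x\in A;\ T(x)\subset I\}$$
*is closed for every $I\subset[m]$.*

(a) *If each $B_I$ has at most $l$ components and $H^q(B_I)=0$ for $1\le q\le k-1$, then $m\le kl$.*

(b) *If $h(B_I)\le b$ for each $I$, then $m\le16^kb$.*

**Proof.** Note that $B_\emptyset=\emptyset$, and that $B_I\ne\emptyset$ for $I\neq\emptyset$. For $J\subset I$ put
$$D(J,I)=\{x\in A;\ J\subset T(x)\subset I\},\qquad H^q(J,I)=H^q(D(J,I)).$$
We write $J+j$ for $J\cup\{j\}$ and $I-j$ for $I\setminus\{j\}$. The set $D(J,I)=B_I\setminus\bigcup_{j\in J}B_{I-j}$ is open in $B_I$, so it is locally compact. It is empty if $|J|>k$.

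For $j\in I\setminus J$, the set $D(J,I-j)$ is closed in $D(J,I)$, and its complement is $D(J+j,I)$. So (C1) gives an exact sequence
$$\cdots\to H^q(J+j,I)\to H^q(J,I)\to H^q(J,I-j)\xrightarrow{\ \delta^q\ }H^{q+1}(J+j,I)\to\cdots\tag{4}$$

(a) Induction on $|J|$ in (4) shows that $H^q(J,I)$ has finite dimension for $q\le k-1$. We make three further claims.

(α′) *$H^q(J,I)=0$ if $|J|<q\le k-1$.*

For $J=\emptyset$ this is the hypothesis. In (4), the term $H^q(J+j,I)$ lies between $H^{q-1}(J,I-j)$ and $H^q(J,I)$. If $|J|+1<q\le k-1$, both vanish by induction.

(β′) *$H^q(J,J)=0$ if $|J|\le q\le k-1$.*

For $J=\emptyset$ the space is empty. The term $H^q(J+j,J+j)$ lies between $H^{q-1}(J,J)$ and $H^q(J,J+j)$. If $|J|+1\le q\le k-1$, the first vanishes by induction and the second by (α′).

(γ′) *The map $\delta^{k-1}$ in* (4) *is always zero.*

If $|J|<k-1$, its domain is zero by (α′). If $|J|\ge k$, its target is zero because $D(J+j,I)$ is empty. Let $|J|=k-1$. Then $D(J+j,I)=D(J+j,J+j)$, since $|T(x)|\le k$. Restrict (4) to the closed subspace $D(J,J+j)$ of $D(J,I)$. This restriction is the identity on the target of $\delta^{k-1}$. By naturality, $\delta^{k-1}$ factors through $H^{k-1}(J,J)$, which is zero by (β′).

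Now put
$$e(J,I)=\sum_{q=0}^{k-1}(-1)^q\dim H^q(J,I).$$
By (γ′), the sequence (4) stays exact when it is cut off after degree $k-1$. Hence
$$e(J,I)=e(J+j,I)+e(J,I-j).$$
Repeated use of this identity gives
$$e(\emptyset,I)=\sum_{J\subset I}e(J,J).\tag{5}$$
By the hypothesis and (C3), the left side of (5) is the number of components of $B_I$.

Consider the polynomial
$$p(t_1,\dots,t_m)=\sum_{J\subset[m]}e(J,J)\prod_{j\in J}t_j .$$
Its degree is at most $k$, because $e(J,J)=0$ for $|J|>k$. By (5), it vanishes at the origin and takes values in $\{1,\dots,l\}$ at all other points of $\{0,1\}^m$. Therefore
$$Q=\prod_{r=1}^l(r-p)$$
has degree at most $kl$ and vanishes at every point of $\{0,1\}^m$ except the origin. Thus
$$\sum_{t\in\{0,1\}^m}(-1)^{t_1+\dots+t_m}Q(t)=l!\ne0.$$
This alternating sum is zero for every monomial that omits one of the $m$ variables. So some monomial of $Q$ contains all of them, and $m\le kl$.

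(b) By (4), all the numbers $n_J=h(D(J,J))$ are finite. Moreover $n_{\{i\}}\ge1$, since $D(\{i\},\{i\})=B_{\{i\}}$ is compact and nonempty. For $1\le s\le k$ put
$$N_s(I)=\sum_{J\subset I,\ |J|=s}n_J,\qquad a_s=N_s([m]).$$
Then $a_1\ge m$.

Fix $I$, and let $G_s=\{x\in B_I;\ |T(x)|\le s\}$. Each $G_s$ is a finite union of sets $B_J$, so it is compact. We have $G_0=\emptyset$ and $G_k=B_I$. The difference $G_s\setminus G_{s-1}$ is the topological sum of the sets $D(J,J)$ with $J\subset I$ and $|J|=s$. Hence $h(G_s\setminus G_{s-1})=N_s(I)$. By (C1),
$$h(G_{s-1})\le\sum_{r<s}N_r(I),\qquad h(G_s)\le b+\sum_{r>s}N_r(I),\qquad N_s(I)\le h(G_s)+h(G_{s-1}).$$
It follows that $N_s(I)\le b+\sum_{r\ne s}N_r(I)$. Average this over a random set $I$ that contains each index independently with probability $u$. We obtain
$$a_su^s\le b+\sum_{r\ne s}a_ru^r\qquad(1\le s\le k,\ 0<u\le1).\tag{6}$$

For $j=0,\dots,k$, let $s_j$ be the least index $s$ that maximizes $a_s16^{-js}$. This sequence is nonincreasing and takes values in $[k]$. So $s_j=s_{j+1}=s$ for some $j\le k-1$. Put $u=16^{-j}/4$. The maximality of $s$ at $4u$ and at $u/4$ gives
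$$a_ru^r\le4^{-|r-s|}a_su^s\qquad\text{for every }r.$$
The sum in (6) is therefore at most $\frac23a_su^s$. Hence $mu\le a_1u\le a_su^s\le3b$, and $m\le12\cdot16^{k-1}b\le16^kb$. □

The two lemmas combine into an alternative of Farkas type. An intersection of no subsets of $X$ is understood to be $X$.

**Lemma 2.3.** *Let $X$ be a nonempty compact Hausdorff space and let $Y$ be an η-connected space with property* (M). *Let $k,l\ge1$, and let $f:X\times Y\to\mathbb R$ satisfy:*

(i) *$f(\cdot,y)$ is upper semicontinuous for each $y\in Y$;*

(ii) *$f(x,\cdot)$ is η-quasiconvex of order $k$ for each $x\in X$;*

(iii) *$f(x,\cdot)$ is lower semicontinuous for each $x\in X$;*

(iv) *for every $\lambda\in\mathbb R$ and every finite, possibly empty, set $F\subset Y$, the set $C=\bigcap_{y\in F}U_\lambda(y)$ has at most $l$ components, and $H^q(C)=0$ for $1\le q\le k-1$.*

*Then for each $\lambda\in\mathbb R$ exactly one of the following holds:*

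(a) *some $x_0\in X$ satisfies $f(x_0,y)\ge\lambda$ for all $y\in Y$;*

(b) *some $y_1,\dots,y_{kl}\in Y$ satisfy $\min_if(x,y_i)<\lambda$ for all $x\in X$.*

**Proof.** The two statements exclude each other. Suppose that (a) fails. By (i) and compactness, there is a finite set $F\subset Y$ with $\bigcap_{y\in F}U_\lambda(y)=\emptyset$. The upper semicontinuous function $\min_{y\in F}f(\cdot,y)$ attains its maximum $\mu$ on $X$, and $\mu<\lambda$. Let $Z_0$ be a Milman set containing $F$. Then $Z_0$ meets every $L_\mu(x)$.

If some subset of $Z_0$ with at most $kl$ points meets every $L_\mu(x)$, then (b) holds. Otherwise Lemma 2.1 applies with $m=kl+1$. In its notation, for every $I\subset[m]$,
$$B_I=\{x\in A;\ T(x)\subset I\}=\bigcap\Big\{U_\beta(y);\ y\in P_0\cup\bigcup_{i\in[m]\setminus I}P_i\Big\}.\tag{7}$$
So $A=B_{[m]}$ is compact and each $B_I$ is closed. Moreover, $B_I$ is the intersection of a downward directed family of sets of the kind considered in (iv). A direct limit of vector spaces of dimension at most $l$ has dimension at most $l$. Hence (C2) and (C3) show that $B_I$ has at most $l$ components and that $H^q(B_I)=0$ for $1\le q\le k-1$. Lemma 2.2(a) now gives $m\le kl$, a contradiction. □

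**Remark 2.4.** For $k=1$ the cohomological part of (iv) is void. For $k=l=1$, condition (iv) is the connectedness condition used in [1], which goes back to [8, 17]. In that case the results of [1] require neither (M) nor the Hausdorff property, and they ask for lower semicontinuity only along η. So Lemma 2.3 does not contain them for an arbitrary η. Example 4.3 shows that (M) cannot be omitted already when $k=1$ and $l=2$.

The results of [1] are stated for two functions $f\le g$ with
$$g(x,\eta(y_0,y_1,t))\le\max\{g(x,y_0),f(x,y_1)\}.$$
Setting $t=1$ and taking the infimum over $y_0$ gives $g\le\max\{c,f\}$, where $c=\sup_x\inf_yg(x,y)$. So $f$ and $g$ have the same superlevel sets at every level above $c$. For this reason we work with one function.

The main theorem follows at once.

**Theorem 2.5.** *Let $X$ be a nonempty compact Hausdorff space and let $Y$ be an η-connected space with property* (M), *for instance a nonempty convex set in a Hausdorff topological vector space. Let $k,l\ge1$, and let $f:X\times Y\to\mathbb R$ satisfy:*

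(i) *$f(\cdot,y)$ is upper semicontinuous for each $y\in Y$;*

(ii) *$f(x,\cdot)$ is η-quasiconvex of order $k$ for each $x\in X$;*

(iii) *$f(x,\cdot)$ is lower semicontinuous for each $x\in X$;*

(iv) *for every $\lambda\in\mathbb R$ and every finite, possibly empty, set $F\subset Y$, the set $C=\bigcap_{y\in F}U_\lambda(y)$ has at most $l$ components, and $H^q(C)=0$ for $1\le q\le k-1$.*

*Then*
$$\inf_{y_1,\dots,y_{kl}\in Y}\ \sup_{x\in X}\ \min_{1\le i\le kl}f(x,y_i)=\sup_{x\in X}\inf_{y\in Y}f(x,y).$$
*If $Y$ is compact, the infimum on the left is attained.*

**Proof.** The inequality $v_{kl}\ge v_*$ always holds. For any real $\lambda>v_*$, statement (a) of Lemma 2.3 is false. So (b) holds, and $v_{kl}\le\lambda$. Hence $v_{kl}=v_*$. By (iii), the function $(y_1,\dots,y_{kl})\mapsto\sup_x\min_if(x,y_i)$ is lower semicontinuous. This gives the last assertion. □

Holes in the intersections are permitted if their number is bounded, at the price of a larger constant.

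**Theorem 2.6.** *Let $X$, $Y$ and $f$ be as in Theorem 2.5, with* (iv) *replaced by the following condition, where $b\ge1$ is an integer:*

(iv′) *$h\big(\bigcap_{y\in F}U_\lambda(y)\big)\le b$ for every $\lambda\in\mathbb R$ and every finite, possibly empty, set $F\subset Y$.*

*Then $v_n=v_*$ for $n=16^kb$.*

**Proof.** Repeat the proof of Lemma 2.3 with $n$ in place of $kl$ and with $m=n+1$. By (C2), the sets in (7) satisfy $h(B_I)\le b$. So Lemma 2.2(b) supplies the contradiction, and the alternative holds with $n$ points. Conclude as in Theorem 2.5. □

## 3 Minimax theorems on convex sets

We now take $l=1$ and let both sets be convex. For $k=1$ the next result is Sion's theorem [16].

**Theorem 3.1.** *Let $X$ be a nonempty convex set in a real vector space, and let $Y$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $f:X\times Y\to\mathbb R$ satisfy:*

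(i) *for each $y\in Y$, $f(\cdot,y)$ is quasiconcave, and upper semicontinuous on each segment of $X$;*

(ii) *for each $x\in X$, $f(x,\cdot)$ is lower semicontinuous and quasiconvex of order $k$.*

*Then there are $y_1,\dots,y_k\in Y$ with*
$$\sup_{x\in X}\min_{1\le i\le k}f(x,y_i)=\sup_{x\in X}\min_{y\in Y}f(x,y).$$
*If each $f(\cdot,y)$ is also concave, there are weights $w_i\ge0$ with $\sum_iw_i=1$ such that*
$$\sup_{x\in X}\sum_{i=1}^kw_if(x,y_i)=\sup_{x\in X}\min_{y\in Y}f(x,y).$$
*In that case the minimizing player has an optimal mixed strategy with at most $k$ atoms.*

**Proof.** By (ii) and compactness, $v_*>-\infty$. If $v_*=+\infty$, any points and weights will do. So let $v_*$ be finite.

Let $X'\subset X$ be a nonempty polytope. The sets $X'\cap U_\lambda(y)$ are convex. They are also closed. Indeed, each point in the closure of a finite-dimensional convex set is the end of a segment whose other points lie in the set, and (i) applies to that segment. So $X'\times Y$ satisfies the hypotheses of Theorem 2.5 with $l=1$. Hence some $(y_1,\dots,y_k)$ satisfies $\min_if(x,y_i)\le v_*$ for all $x\in X'$.

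It follows that the closed sets
$$\{(y_1,\dots,y_k)\in Y^k;\ \min_if(x,y_i)\le v_*\},\qquad x\in X,$$
have the finite intersection property. A common point of them gives the first assertion.

For this point, the system $f(x,y_i)>v_*$ $(1\le i\le k)$ has no solution in $X$. The theorem of Fan, Glicksberg and Hoffman [7] states that if finitely many concave functions on a convex set are nowhere simultaneously positive, then some convex combination of them is nowhere positive. Apply it to the functions $f(\cdot,y_i)-v_*$. This gives the inequality $\le$ in the second assertion, and the reverse inequality is immediate. □

**Corollary 3.2.** *Let $Y$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $V$ be a nonempty convex set of continuous functions on $Y$, each quasiconvex of order $k$. Then for every Borel probability measure $\nu$ on $Y$ there are $y_1,\dots,y_k\in Y$ and weights $w_i\ge0$ with sum $1$ such that*
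$$\sum_{i=1}^kw_i\varphi(y_i)\le\int_Y\varphi\,d\nu\qquad\text{for all }\varphi\in V.$$
*If $V$ is a vector space, equality holds.*

**Proof.** Apply Theorem 3.1 with $X=V$ and $f(\varphi,y)=\varphi(y)-\int\varphi\,d\nu$. Here $v_*\le0$. For the last statement, use both $\varphi$ and $-\varphi$. □

**Remark 3.3.** Let $Y$ be a compact interval, and let $V$ be the space of polynomials of degree at most $2k-1$. Each sublevel set of such a polynomial consists of at most $k$ intervals. Otherwise the polynomial would be nonconstant and have at least $2k-1$ critical points. So Corollary 3.2 yields the classical existence of a quadrature formula with at most $k$ nodes and nonnegative weights that is exact in degree $2k-1$; see [12].

## 4 Examples

The first two examples come from one construction. Let $\Sigma$ be a simplicial complex with vertex set $[N]$, where $N\ge2$, whose faces have at most $k$ vertices. Let $Y=[0,N+1]$, with its usual segments. Put
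$$X=\{x\in[0,1]^N;\ \max_ix_i=1,\ \operatorname{supp}x\in\Sigma\},$$
$$\varphi_i(y)=\max\{0,\,1-3|y-i|\},\qquad f(x,y)=-\sum_{i=1}^Nx_i\varphi_i(y).$$
The space $X$ is compact and $f$ is continuous. The functions $\varphi_i$ have disjoint supports. So $f(x,\cdot)$ is the minimum of the quasiconvex functions $-x_i\varphi_i$ with $i\in\operatorname{supp}x$, and there are at most $k$ of these. Thus (i), (ii) and (iii) of Theorem 2.5 hold.

Each nonempty set in (iv) has the form
$$\{x\in X;\ x_i\le c_i\text{ for all }i\},\qquad 0\le c_i\le1.$$
Let $I=\{i;\ c_i=1\}$. Shrinking the coordinates outside $I$ to zero is a deformation retraction of this set onto $\{x\in X;\ \operatorname{supp}x\subset I\}$. The map $x\mapsto x/\sum_ix_i$ identifies the latter with the subcomplex of $\Sigma$ induced on $I$.

Finally, $\min_yf(x,y)=-1$ for every $x$. Any $N-1$ points of $Y$ miss the support of some $\varphi_i$, and then $f$ vanishes at all of them when $x$ is the $i$-th unit vector. Hence
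$$v_*=-1,\qquad v_{N-1}=0.\tag{8}$$

**Example 4.1.** *The number $kl$ cannot be lowered.* Let $kl\ge2$, and let $\Sigma$ consist of $l$ disjoint simplices with $k$ vertices each. Then $N=kl$, and each induced subcomplex is a disjoint union of at most $l$ simplices. So all hypotheses of Theorem 2.5 hold, while $v_{kl-1}>v_*$ by (8).

**Example 4.2.** *No degree can be omitted from* (iv). Fix $q$ with $1\le q\le k-1$, and let $\Sigma$ be the $q$-skeleton of the simplex on $[N]$. Each nonempty induced subcomplex is connected and has cohomology only in degrees $0$ and $q$. So all hypotheses hold with $l=1$, except the vanishing of $H^q$. Since $N$ is arbitrary, (8) shows that no bound in terms of $k$ and $l$ remains.

**Example 4.3.** *Property* (M) *cannot be omitted, even when $Y$ is compact and η is jointly continuous.* Let $X$ be the unit circle and $Y$ the closed unit disc in $\mathbb R^2$. Let $c=\cos(7\pi/16)$. For $y,y'\in Y$ and $t\in[0,1]$, put
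$$w=(1-t)y+ty',\qquad s=(1-t)|y|+t|y'|,\qquad\eta(y,y',t)=\frac{s\,w}{\max\{|w|,cs\}},$$
with $\eta=0$ when $s=0$. Since $|\eta|\le s$, this is a continuous map into $Y$, and it joins $y$ to $y'$.

Let $\gamma:[0,\pi]\to[0,1]$ be continuous and nondecreasing, equal to $0$ on $[0,3\pi/8]$ and to $1$ on $[7\pi/16,\pi]$. Define a continuous function by
$$f(x,y)=\max\{1-|y|,\ \gamma(\angle(x,y))\}\quad(y\ne0),\qquad f(x,0)=1.$$

For $0\le\lambda<1$ we have
$$L_\lambda(x)=\{y\in Y;\ |y|\ge1-\lambda,\ \angle(x,y)\le\theta\}$$
for some $\theta<7\pi/16$. If $y$ and $y'$ lie in this set, then $|w|\ge\langle w,x\rangle\ge cs$. So $\eta(y,y',t)$ has length $s$ and the direction of $w$, and it lies in the set too. The other sublevel sets are empty or equal to $Y$. Thus (ii) holds with $k=1$.

Each $U_\lambda(y)$ is empty, the whole circle, or the complement of an open arc of length at least $3\pi/4$. A union of such arcs has at most two components, and so does its complement. Thus (iv) holds with $l=2$.

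Since $f(x,x)=0$, we have $v_*=0$. Two arcs of length $7\pi/8$ cannot cover the circle, so $v_2=1$.

We do not know whether, without (M), the equality $v_n=v_*$ holds for some larger $n$ depending only on $k$ and $l$.

**Example 4.4.** *Condition* (iv), *unlike* (ii), *cannot be confined to single level sets.* Let $X=Y=[0,1]$ and $f(x,y)=|x-y|$. Then $k=1$, and each $U_\lambda(y)$ consists of at most two intervals. But $v_*=0$, while $v_n=1/(2n)$ for every $n$.

## References

[1] *Minimax theorems under η-connectedness*, Section 2 of the source paper (Lemma 2.1 and Theorems 2.3–2.5).

[2] N. Alon and Z. Füredi, Covering the cube by affine hyperplanes, *European J. Combin.* 14 (1993), 79–83.

[3] N. Amenta, A short proof of an interesting Helly-type theorem, *Discrete Comput. Geom.* 15 (1996), 423–427.

[4] H. F. Bohnenblust, S. Karlin and L. S. Shapley, Games with continuous, convex pay-off, in *Contributions to the Theory of Games I*, Princeton Univ. Press, 1950, 181–192.

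[5] G. E. Bredon, *Sheaf Theory*, 2nd ed., Springer, 1997.

[6] É. Colin de Verdière, G. Ginot and X. Goaoc, Helly numbers of acyclic families, *Adv. Math.* 253 (2014), 163–193.

[7] K. Fan, I. Glicksberg and A. J. Hoffman, Systems of inequalities involving convex functions, *Proc. Amer. Math. Soc.* 8 (1957), 617–622.

[8] M. A. Geraghty and B.-L. Lin, Topological minimax theorems, *Proc. Amer. Math. Soc.* 91 (1984), 377–380.

[9] X. Goaoc, P. Paták, Z. Patáková, M. Tancer and U. Wagner, Bounding Helly numbers via Betti numbers, in *A Journey through Discrete Mathematics*, Springer, 2017, 407–447.

[10] A. J. Hoffman, Binding constraints and Helly numbers, *Ann. New York Acad. Sci.* 319 (1979), 284–288.

[11] G. Kalai and R. Meshulam, Leray numbers of projections and a topological Helly-type theorem, *J. Topol.* 1 (2008), 551–556.

[12] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

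[13] D. C. Kay and M. D. Guay, Convexity and a certain property $P_m$, *Israel J. Math.* 8 (1970), 39–52.

[14] H. König, A general minimax theorem based on connectedness, *Arch. Math.* 59 (1992), 55–64.

[15] S. Simons, Minimax theorems and their proofs (a survey of the topological theory), in *Minimax and Applications*, Kluwer, 1995, 1–23.

[16] M. Sion, On general minimax theorems, *Pacific J. Math.* 8 (1958), 171–176.

[17] F. Terkelsen, Some minimax theorems, *Math. Scand.* 31 (1972), 405–413.

[18] F. A. Valentine, A three point convexity property, *Pacific J. Math.* 7 (1957), 1227–1235.
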